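# The Number of Optimisation Runs Needed by Truthful, Voluntary and Self-financing Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed VCG mechanisms make $N$ self-interested agents truthful by running $N+1$ optimisations in place of one. This work asks how much of that overhead can be removed. Costs are $\mu$-strongly convex and $L$-Lipschitz on a ball in $\mathbb R^n$, and an agent who quits bears the outcome chosen by the others. We consider all mechanisms, randomised or not, whose expected inefficiency, gain from lying, regret from joining and deficit per agent are at most $\varepsilon$.

For large $N$, $n\ge C\log N$ and $\varepsilon\le cL^2/(\mu N)$, every such mechanism needs $\Omega(N)$ optimisation runs, even if the runs are exact. If it relies on subgradients, it needs $\Omega(N\min\{n,NL^2/(\mu\varepsilon)\})$ queries. The first bound is tight. The second is tight in high dimension, and tight up to a logarithm otherwise. For deterministic mechanisms that subsidise no agent by more than $\varepsilon$, the optimal number of runs is exactly $N+1$ in every dimension once $\varepsilon$ is small enough.

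## 1. Introduction

Distributed optimisation lets a network agree on a decision without collecting its members' cost functions. A self-interested member, however, can run the algorithm with a false cost. The standard remedy is a Vickrey–Clarke–Groves (VCG) payment (Parkes and Shneidman, 2004; Tanaka et al., 2013).

Zhong and Angeli (2025) develop this remedy for strongly convex Lipschitz costs. Their DeVCG and DeVCG-G mechanisms work with any subgradient-based algorithm. They also induce agents to join, although a quitter pays nothing and still shares the common outcome. Both mechanisms run one social sequence and $N$ further sequences, each omitting one agent. The same overhead appears in Xie et al. (2026), and it is one reason why Chen and Wang (2026) turn to other payment rules.

Such overhead can sometimes be avoided. Nisan and Ronen (2001) raise the question for shortest paths, and Hershberger and Suri (2001) compute all payments in undirected graphs at essentially the cost of one optimisation. Petcu et al. (2008) reuse computation across the $N+1$ problems. Babaioff et al. (2015) show that one randomised call to the allocation algorithm suffices in single-parameter domains where a non-participant receives zero utility.

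In the other direction, Babaioff et al. (2013) construct social choice functions whose normalised payments multiply communication by a factor of order $N$. Dobzinski and Ron (2021) and Rubinstein et al. (2021) obtain exponential gaps on specially built domains. Kandasamy et al. (2023) bound the regret of learning VCG prices from bandit feedback. These results fix the allocation rule or the benchmark prices. They do not cover a convex optimisation mechanism that may approximate, randomise and redistribute its revenue as in Cavallo (2006).

To our knowledge, the bounds below are the first to cover such mechanisms. They rest on the participation condition of Zhong and Angeli. What an agent can be charged depends on where the outcome would move without him, and the authority must do work to find this out. Our contributions are as follows.

1. Under the conditions in the abstract, truthfulness multiplies the number of runs by $\Theta(N)$. When also $n\ge NL^2/(\mu\varepsilon)$, the optimal number of subgradient queries is $\Theta(N^2L^2/(\mu\varepsilon))$, against $O(NL^2/(\mu\varepsilon))$ for optimisation alone (Theorems 1 and 2).
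2. For deterministic subsidy-free mechanisms with polynomially small $\varepsilon$, the optimal costs are exactly $N+1$ runs and $\Theta(Nn\log(L^2/(\mu\varepsilon)))$ queries, in every dimension (Theorems 1 and 3).
3. We give a mechanism based on tilted copies of the social problem. It shows that the thresholds $n\asymp\log N$ and $\varepsilon\asymp L^2/(\mu N)$ in the first result have the right order (Theorem 1).

## 2. Problem Formulation

### 2.1 Notation

The norm is Euclidean and $t_+=\max\{t,0\}$. The letters $c,C$ and the constants in $O,\Omega,\Theta$ are positive and absolute. For a profile $f=(f_1,\dots,f_N)$ with $N\ge2$, write $F=\sum_j f_j$ and $F_{-i}=F-f_i$. Their minimisers over the constraint set $\mathcal X$ are $x^*$ and $x_i^*$.

### 2.2 Problem setup

**Assumption 1.** The set $\mathcal X\subset\mathbb R^n$ is the closed ball of radius $L/(4\mu)$ about the origin. True and reported costs lie in the class $\mathcal V$ of $\mu$-strongly convex, $L$-Lipschitz functions on $\mathcal X$. Each cost comes with an arbitrary fixed selection of subgradients of norm at most $L$.

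From now on we measure length in units of $L/\mu$ and money in units of $L^2/\mu$. Thus $L=\mu=1$, and $\mathcal X$ has radius $1/4$.

Each agent adopts one evaluation function in $\mathcal V$ and uses it throughout. This is the smallest manipulation class in Zhong and Angeli (2025), so our lower bounds also apply to mechanisms that resist larger classes.

**Definition 1 (Query and Solve).** A *query* at $x\in\mathcal X$ returns every agent's value and subgradient at $x$. A *solve* specifies weights $\omega_j\ge0$, not all zero, and a closed proper convex function $\varphi$ that is finite somewhere on $\mathcal X$. For the reported profile $v$, it returns the exact minimiser of $\sum_j\omega_jv_j+\varphi$ over $\mathcal X$, together with a query at that point.

A solve can represent a whole sequence run to convergence, or a single proximal step. A *mechanism* makes adaptive, possibly random, queries or solves. It then selects an outcome $o$ and integrable payments $p_i$. Its cost is the expected number of calls on the worst profile. All other computation is free. In particular, a gradient-based network algorithm can be simulated with one query per local evaluation.

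### 2.3 Requirements on the mechanism

Let $o_i$ be the outcome selected when agent $i$ quits. Let $U_i(f)=\mathbb E[f_i(o)+p_i]$ be his total cost when the profile $f$ is reported truthfully.

**Definition 2 ($\varepsilon$-Admissibility).** A mechanism is *$\varepsilon$-admissible* if the following hold for all $f\in\mathcal V^N$ and all $i$.

- **(E) Efficiency.** $\mathbb EF(o)\le\min F+\varepsilon$ and $\mathbb EF_{-i}(o_i)\le\min F_{-i}+\varepsilon$.
- **(IC) Incentive compatibility.** No report in $\mathcal V$ gives agent $i$ an expected total cost below $U_i(f)-\varepsilon$.
- **(P) Participation.** $\mathbb E\big[(f_i(o)+p_i-\mathbb Ef_i(o_i))_+\big]\le\varepsilon$.
- **(B) Budget.** $\mathbb E\sum_jp_j\ge-N\varepsilon$.

It is *subsidy-free* if, in addition, $\mathbb Ep_i\ge-\varepsilon$ for each $i$.

Condition (P) bounds the expected regret from joining. For a deterministic mechanism, it is the participation guarantee in Lemma 5 of Zhong and Angeli (2025). By strong convexity, (E) gives
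$$\mathbb E\|o-x^*\|^2\le\frac{2\varepsilon}{N},\qquad \mathbb E\|o_i-x_i^*\|^2\le\frac{2\varepsilon}{N-1}.\tag{1}$$

## 3. Mechanism Design

We first establish what can be achieved. Put $\delta=\varepsilon/4$ and $\eta=\sqrt{N\delta/2}$. In the following description, $F$ and $F_{-i}$ refer to the reports.

**Mechanism 1.**

1. Compute a $\delta$-minimiser $o$ of $F$. If an agent quits, do this for the remaining agents.
2. Compute numbers $H_i$ by one of two rules.
   - *Leave-one-out sequences.* For each $i$, find a $\delta$-minimiser $y_i$ of $F_{-i}$ and set $H_i=F_{-i}(y_i)$.
   - *Tilted sequences.* For each $g$ in a fixed $\eta$-net of the unit ball, find a $\delta$-minimiser $y_g$ of $F(x)-g^Tx$. Set $H_i=\min_gF_{-i}(y_g)$.
3. Charge $p_i=F_{-i}(o)-H_i$.

The first rule is that of DeVCG. Under the second, each sequence serves all agents at once.

**Lemma 1.** Under either rule, $\min F_{-i}\le H_i\le\min F_{-i}+3\delta$.

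**Proof.** Only the upper bound for the second rule needs proof. Let $g_i$ be the subgradient of $f_i$ at $x_i^*$. The point $x_i^*$ minimises both $F_{-i}$ and $f_i(x)-g_i^Tx$, so it minimises their sum $G(x)=F(x)-g_i^Tx$.

Choose a net point $g$ within $\eta$ of $g_i$. Put $D=G(y_g)-G(x_i^*)$ and $t=\|y_g-x_i^*\|$. Then $D\ge Nt^2/2$, and
$$D\le\delta+\eta t\le\delta+\eta^2/N+Nt^2/4\le 3\delta/2+D/2.$$
Hence $F_{-i}(y_g)-F_{-i}(x_i^*)\le D\le3\delta$. □

**Theorem 1.** Let Assumption 1 hold, let $\varepsilon\in(0,1)$, and set
$$S=1+\min\big\{N,\ (1+6/\sqrt{N\varepsilon})^n\big\}.$$
Mechanism 1 is $\varepsilon$-admissible and subsidy-free. It can be implemented deterministically with at most $S$ solves, or with $O(S\min\{N/\varepsilon,\ n\log(N/\varepsilon)\})$ queries. If $\varepsilon\ge8/N$, one sequence suffices.

**Proof.** Let $F$ be formed from agent $i$'s true cost and the others' reports. His total cost is $F(o)-H_i$. By Lemma 1, this is at most $\min F-\min F_{-i}+\delta$ if he is truthful. It is at least $\min F-\min F_{-i}-3\delta$ whatever he reports. This proves (IC).

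Since $\min F\le F(o_i)\le f_i(o_i)+\min F_{-i}+\delta$, his truthful cost is at most $f_i(o_i)+2\delta$, which proves (P). Also $p_i\ge-3\delta$, and (E) holds by construction.

The unit ball has an $\eta$-net of at most $(1+2/\eta)^n$ points, and $2/\eta\le6/\sqrt{N\varepsilon}$. If $\varepsilon\ge8/N$, the net $\{0\}$ suffices and we take $y_0=o$. Finally, one sequence takes $O(N/\varepsilon)$ queries with the projected subgradient method, or $O(n\log(N/\varepsilon))$ with the centre-of-gravity method (Bubeck, 2015). □

**Remark 1.** The factor $N$ disappears if any one of (IC), (P) and (B) is dropped. Without (IC), charge nothing. Without (B), take $H_i=F_{-i}(0)$. Without (P), take $H_i=F_{-i}(0)-N$.

It also disappears if the positive part in (P) is removed. Draw one agent $I$ uniformly, run only his leave-one-out sequence, and take
$$H_i=F_{-i}(0)+N\,\mathbf 1_{\{i=I\}}\big(F_{-i}(y_i)-F_{-i}(0)\big).$$
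All expected payments are unchanged, but agent $I$ may be heavily overcharged.

## 4. Lower Bound Analysis

We begin with a preparatory lemma. It is an approximate form of the envelope argument of Holmström (1979).

**Lemma 2.** Consider an $\varepsilon$-admissible mechanism. Let the profiles $f^0,f^1$ differ only for agent $i$, and let $w=f_i^1-f_i^0$ be $\gamma$-Lipschitz. Then
$$\big|U_i(f^1)-U_i(f^0)-(\min F^1-\min F^0)\big|\le\varepsilon+3\gamma\sqrt{\varepsilon/N}.$$

**Proof.** Give agent $i$ the cost $f_i^0+\lambda w\in\mathcal V$, where $\lambda\in[0,1]$. Let $U(\lambda)$ be his total cost, $V(\lambda)$ the optimal social value and $x_\lambda$ the social minimiser. Type $\lambda+h$ may report $\lambda$. Thus (IC) and (1) give
$$U(\lambda+h)\le U(\lambda)+h\,w(x_\lambda)+|h|\gamma\sqrt{2\varepsilon/N}+\varepsilon.$$
Strong convexity gives
$$V(\lambda+h)\ge V(\lambda)+h\,w(x_\lambda)-h^2\gamma^2/(2N).$$
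Subtract, and sum over $k$ equal steps in either direction. The quantity in the lemma is at most $k\varepsilon+\gamma\sqrt{2\varepsilon/N}+\gamma^2/(2Nk)$. Take $k=\lceil\gamma/\sqrt{N\varepsilon}\rceil$. □

### 4.1 Randomised mechanisms

In this subsection, put $\theta=10^{-3}$ and $d=\lceil100\ln N\rceil$, and assume
$$N\ge10^5,\qquad n\ge2d,\qquad 0<\varepsilon\le\theta^2/(64N).\tag{2}$$
No attempt is made to optimise these constants.

**Rescaling.** Put $\Delta=\varepsilon/\theta^2$ and $\gamma=\sqrt{N\Delta}\le1/8$. Write $x=\sqrt{\Delta/N}\,\xi$ and measure money in units of $\Delta$. The tolerance becomes $\theta^2$, and $\mathcal X$ becomes a ball of radius at least $2N$.

The function $\|x\|^2/2$ becomes $q(\xi)=\|\xi\|^2/(2N)$. Adding to $q$ any convex function with Lipschitz constant at most $3/(4\gamma)$ gives a member of $\mathcal V$. If $w$ is 1-Lipschitz in $\xi$, the error in Lemma 2 is $\theta^2+3\theta<0.01$.

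**Directions.** Let $K=2\lfloor N/14000\rfloor$. Choose unit vectors $e_1,\dots,e_K$, supported on the first $d$ coordinates, such that
$$\sum_ae_a=0,\qquad e_a^Te_b\le1/5\quad(a\ne b).\tag{3}$$
To obtain them, take $K/2$ independent normalised random sign vectors and their negatives. By Hoeffding's inequality, two independent vectors have absolute inner product above $1/5$ with probability at most $2e^{-d/50}\le2/N^2$. A union bound gives (3).

**Definition 3 (Walls).** A *wall* is a convex function $\Phi\ge0$ with $\Phi(0)=0$ and Lipschitz constant at most $N/(4\gamma)=(\theta/4)\sqrt{N/\varepsilon}$.

- It is *open* if $\min_\xi\{\|\xi\|^2/2-e_a^T\xi+\Phi(\xi)\}\le-0.21$ for every $a$.
- It is *$a$-closed* if $\Phi(\xi)\ge e_a^T\xi-0.15$ for all $\xi$, and $\Phi(0.15e_a)=0$.

**Profiles.** Given a wall, the first $B=\lfloor N/2\rfloor$ agents are *background* agents, each with cost $q+\Phi/B$. The labels $1,\dots,K$ are assigned to distinct agents among the rest. The *holder* of label $a$ has cost $q(\xi)+e_a^T\xi$. All remaining agents are *idle* and have cost $q$. These costs all lie in $\mathcal V$.

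We call this a *full profile*. Its social cost is $\|\xi\|^2/2+\Phi(\xi)$, so its optimum is the origin and its optimal value is zero. Making the holder of $a$ idle gives the *$a$-vacant profile*.

The next lemma shows that a mechanism must inspect the wall in every direction with constant probability, although the wall has no effect on the optimal outcome.

**Lemma 3.** Fix an $\varepsilon$-admissible mechanism and a label $a$. Let $(\Phi,\Phi^a)$ be a random pair, with finitely many values, consisting of an open wall and an $a$-closed wall. Assign the labels uniformly at random, independently of this pair. Run the mechanism on the two resulting full profiles with the same coins. Then the probability $\pi_a$ that the outcomes or payments differ exceeds $0.01$.

**Proof.** Suppose that $\pi_a\le0.01$. We show that the mechanism violates (B).

*Step 1: moment bounds.* In a full or vacant profile, each of $F$ and $F_{-i}$ vanishes at the origin and is bounded below by
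$$\tfrac38\|\xi\|^2-2\|\xi\|+\tfrac12\Phi(\xi)\ \ge\ \tfrac18\|\xi\|^2+\tfrac12\Phi(\xi)-4.$$
The same holds with $\Phi^a$ in place of $\Phi$. By (E), each of the outcomes $z=o$ and $z=o_i$ therefore satisfies
$$\mathbb E\|z\|^2\le40,\qquad\mathbb E\Phi(z)\le10.\tag{4}$$

*Step 2: the holder is undercharged.* Let $i$ hold label $a$ in a full profile. By (3),
$$F_{-i}(\xi)=(1-1/N)\|\xi\|^2/2-e_a^T\xi+\Phi(\xi).$$
Without its linear term, this function is minimised at the origin. Strong convexity then shows that its minimiser has norm at most $N/(N-1)$.

For an $a$-closed wall, put $t=e_a^T\xi$. Then $F_{-i}(\xi)\ge(1-1/N)t^2/2-\min\{t,0.15\}$. The right side is smallest at $t=0.15$, and equality holds at $\xi=0.15e_a$. That point is therefore the minimiser.

By (1) and (4), $\mathbb Ef_i(o_i)$ is at most the norm of the minimiser plus $2\theta+20/N$. It is thus at most $2$ under $\Phi$ and at most $0.16$ under $\Phi^a$.

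Let $Z$ and $Z^a$ be the holder's realised total costs in the two runs. His own cost function is the same in both, so $Z=Z^a$ whenever the runs agree. Consequently
$$Z\le0.16+(Z^a-0.16)_++(Z-2)_++2\cdot\mathbf 1_{\{\text{runs differ}\}}.$$
Applying (P) to both profiles gives $\mathbb EZ\le0.16+2\theta^2+2\pi_a\le0.19$.

*Step 3: idle agents are subsidised.* Keep the open wall and make the holder idle. The optimal social value falls from $0$ to at most $-0.21$. By Lemma 2, his expected total cost in the $a$-vacant profile is at most
$$0.19-0.21+0.01=-0.01.$$
Since $q\ge0$, the same bound holds for his expected payment.

Given the vacant profile, the former holder is uniformly distributed among the idle agents. There are at least $0.4N$ of them. Their expected payments therefore sum to at most $-0.004N$.

*Step 4: the others cannot cover the subsidy.* By (P), $\mathbb Ep_j\le\mathbb Ef_j(o_j)-\mathbb Ef_j(o)+\theta^2$ for each $j$. For a remaining holder, (4) bounds this by $20/N+2\sqrt{40}+\theta^2\le14$. For a background agent, whose cost is nonnegative, (4) bounds it by $20/N+10/B+\theta^2$.

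The expected revenue at the random vacant profile is thus at most
$$-0.004N+14K+20+N\theta^2<-N\theta^2.$$
This contradicts (B). □

We apply Lemma 3 to two families of walls. The second uses the hidden-sign function of Garg et al. (2021), with all $K$ copies sharing the same coordinates.

**Theorem 2.** Let Assumption 1 and (2) hold. Every $\varepsilon$-admissible mechanism, randomised or not, needs

- (a) $\Omega(N)$ solves;
- (b) $\Omega(N\min\{n,N/\varepsilon\})$ queries, if it uses only queries.

Both costs are incurred on profiles whose social optimum is the origin.

**Proof.** (a) Take
$$\Phi(\xi)=(\|\xi\|-1/4)_+,\qquad\Phi^a(\xi)=\max\{\Phi(\xi),\ e_a^T\xi-0.15\}.$$
The points $e_a/4$ show that $\Phi$ is open, and $\Phi^a$ is $a$-closed. The two walls agree outside the closed set $D_a=\{\xi:e_a^T\xi-0.15\ge\Phi(\xi)\}$. Give them the same subgradients outside $D_a$.

Suppose that a solve under $\Phi$ returns a point outside $D_a$. Replacing $\Phi$ by $\Phi^a\ge\Phi$ lowers the objective nowhere and leaves it unchanged near that point. The solve therefore gives the same answer. Hence $\pi_a$ is at most the probability that the run under $\Phi$ receives a point of $D_a$.

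Every $\xi\in D_a$ satisfies $e_a^T\xi\ge0.6\|\xi\|>0$. If $\xi$ lies in $t$ of these sets, summing these inequalities and using (3) gives $0.6t\le\sqrt{t+t(t-1)/5}$. Thus $t\le5$. If $T$ is the expected number of solves under $\Phi$, Lemma 3 gives $5T\ge\sum_a\pi_a>K/100$.

(b) Let $m=\min\{n-d,\lfloor\theta^2N/(32\varepsilon)\rfloor\}$. Denote by $u_1,\dots,u_m$ the coordinates of $\xi$ that follow the first $d$. Draw independent uniform signs $\sigma_{bk}$ and set
$$\Phi(\xi)=\Big(\max_{b\le K,\ k\le m}\{e_b^T\xi-0.15-\sqrt m\,\sigma_{bk}u_k\}\Big)_+.$$
Its Lipschitz constant is at most $\sqrt{1+m}$, so it is a wall.

Fix $a$, and consider the point obtained from $e_a/4$ by setting $u_k=\sigma_{ak}/(10\sqrt m)$ for all $k$. There, the pieces with $b=a$ equal zero, and the others are at most $0.05-0.15+0.1=0$. Since $(1/16+1/100)/2-1/4<-0.21$, the wall is open.

To form $\Phi^a$, draw an independent uniform index $k^*\le m$ and include the pair $(a,k^*)$ with both signs. The two pieces average to $e_a^T\xi-0.15$, and all pieces are nonpositive at $0.15e_a$. Thus $\Phi^a$ is $a$-closed.

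We select subgradients for both walls by the following procedure. At a point $\xi$, sort the pairs $(b,k)$ in decreasing order of the upper bound
$$e_b^T\xi-0.15+\sqrt m\,|u_k|,$$
breaking ties in a fixed way. Read their signs in this order. Stop at the first pair that attains its bound, or at the end of the list. No later pair has a larger value, so the pairs read determine the value of the wall. Return the gradient of the first maximising piece read, or zero if the wall vanishes at $\xi$.

In the run under $\Phi$, signs not yet read remain independent and uniform. Each newly read pair stops the procedure with probability at least $1/2$. Each query therefore reads at most two new pairs in expectation. If $T$ is the expected number of queries, at most $2T$ distinct pairs are read in expectation.

The runs under $\Phi$ and $\Phi^a$ agree unless $(a,k^*)$ is read. The index $k^*$ is independent of the run under $\Phi$. Hence Lemma 3 gives $2T/m\ge\sum_a\pi_a>K/100$, so $T>Km/200$. □

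**Remark 2.** By Theorem 1, part (a) is tight. Part (b) is tight when $n\ge N/\varepsilon$, and within a factor $O(\log(N/\varepsilon))$ otherwise. The restrictions on $\varepsilon$ and $n$ in (2) are needed up to constants. One solve suffices for $\varepsilon\ge8/N$. At $\varepsilon=\theta^2/(64N)$, the tilted rule uses $2^{O(n)}$ solves, which is $o(N)$ for $n\le c\log N$.

### 4.2 Deterministic subsidy-free mechanisms

When no agent may be subsidised, each agent's total cost is close to its VCG value.

**Lemma 4.** If $\varepsilon\le1$, every subsidy-free $\varepsilon$-admissible mechanism satisfies
$$|U_i(f)-(\min F-\min F_{-i})|\le9\sqrt\varepsilon.$$

**Proof.** Let $f^0$ be the profile in which $f_i$ is replaced by $\|x-x_i^*\|^2/2$. Its optimal value is $\min F_{-i}$. The subsidy bound gives $U_i(f^0)\ge-\varepsilon$, while (P) and (1) give $U_i(f^0)\le2\varepsilon$. Apply Lemma 2 with $\gamma=2$. □

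We use the following consequence. Suppose that two profiles share $f_i$ and give a deterministic mechanism identical answers. Then
$$\text{their values of }\min F-\min F_{-i}\text{ differ by at most }18\sqrt\varepsilon.\tag{5}$$

Part (b) of the next theorem uses nested intervals in the manner of Nemirovski and Yudin (1983) and Braun et al. (2017).

**Theorem 3.** Let Assumption 1 hold, with $N\ge2$, $n\ge1$ and $0<\varepsilon\le(Nn)^{-C}$ for a sufficiently large absolute constant $C$. Every deterministic, subsidy-free, $\varepsilon$-admissible mechanism needs

- (a) at least $N+1$ solves;
- (b) $\Omega(Nn\log(1/\varepsilon))$ queries, if it uses only queries.

Mechanism 1 attains the first bound exactly and the second up to a constant factor.

**Proof.** The last statement follows from Theorem 1. Let $e$ be the first coordinate vector.

(a) Put $f_i(x)=\|x\|^2+g_i^Tx$, where $g_i=ie/(4N^2)$ for $i<N$ and $g_N=-\sum_{i<N}g_i$. Then $x^*=0$ and $x_i^*=g_i/(2(N-1))$. The closed balls of radius $s=1/(20N^3)$ about these $N+1$ points are disjoint. If the mechanism makes at most $N$ solves, one of the balls contains no returned point. Let $z$ be its centre and define
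$$\beta(x)=\frac{(s^2-\|x-z\|^2)_+^2}{4s^2}.$$
This function is nonnegative and $s$-Lipschitz, and $\beta+\|x\|^2/2$ is convex. Adding it to one agent's cost keeps that cost in $\mathcal V$. As in Theorem 2(a), it changes no answer.

If $z=x_i^*$, add $\beta$ to an agent other than $i$. Then $\min F$ is unchanged. Within distance $s/2$ of $z$ we have $\beta\ge s^2/8$, and elsewhere the original $F_{-i}$ exceeds its minimum by at least $s^2/4$. Thus $\min F_{-i}$ rises by at least $s^2/8$.

If $z=x^*$, add $\beta$ to agent 2. In the same way, $\min F$ rises by at least $s^2/8$ and $\min F_{-1}$ is unchanged. Both cases contradict (5) when $C$ is large.

(b) Put
$$M=N-1,\quad J=\Big\lfloor\tfrac1{32}\log_2\tfrac1\varepsilon\Big\rfloor,\quad\tau=\frac1{32N^3},\quad R=\frac{\tau16^{-J}}{Nn}.$$
A *chain* of signs $\sigma_1,\dots,\sigma_J$ defines $\zeta_0=0$ and
$$\zeta_j=\zeta_{j-1}+2\sigma_jR4^{-j},\qquad\ell_j(t)=\tau4^{-j}\big(R4^{-j}-\sigma_j(t-\zeta_{j-1})\big).$$
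We need three facts.

1. We have $|\zeta_j|\le R$ and $\ell_j(\zeta_J)\le0$, because $\sigma_j(\zeta_J-\zeta_{j-1})\ge\frac43R4^{-j}$.
2. For $j'\ge j$ and any signs, $\ell_{j'}(t)\le\tau4^{-j}(R4^{-j}+|t-\zeta_{j-1}|)$, because $|\zeta_{j'-1}-\zeta_{j-1}|\le\frac83R4^{-j}$. One choice of $\sigma_j$ makes $\ell_j(t)$ attain this bound.
3. The two versions of $\ell_J$, for $\sigma_J=\pm1$, average to $\tau R16^{-J}$.

For $a=1,\dots,M$, put
$$\alpha_a=\frac{2a-N}{8N}\,e,\qquad z_a=\frac{\alpha_a}M,\qquad A_a(x)=\alpha_a^Tx-\frac{\|\alpha_a\|^2}{2M}.$$
Agent $a$ has cost $\|x\|^2/2+2\alpha_a^Tx$. Take one chain for each $a$ and each coordinate $k$. Agent $N$ has cost $\|x\|^2/2+P(x)$, where $P$ is the maximum of all the pieces
$$A_a(x)\quad\text{and}\quad A_a(x)+\ell_j^{a,k}\big((x-z_a)_k\big).$$
All these costs lie in $\mathcal V$. Since $\sum_a\alpha_a=0$,
$$F_{-a}(x)=\tfrac M2\|x-z_a\|^2+P(x)-A_a(x)-\|\alpha_a\|^2/M.\tag{6}$$

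Let the mechanism query its outcome before stopping, which costs one extra query. Suppose that it makes fewer than $MnJ$ queries in all.

An adversary fixes the signs as follows. At each new query point, fact 2 gives an upper bound on the unfixed pieces of each unfinished chain, including the term $A_a$. The adversary picks the chain with the largest bound and fixes its next sign so that the bound is attained. It answers using the maximum of the pieces fixed so far, including all the $A_a$. This answer remains valid however the other signs are chosen, even if both versions of an unfixed piece are included. Repeated queries receive their earlier answers.

At the end, some chain $(a,k)$ has an unfixed last sign. Complete all chains arbitrarily to obtain one profile. Obtain a second profile by also including the opposite version of the last piece of this chain.

In the second profile, fact 3 and (6) give
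$$\min F_{-a}\ge\tau R16^{-J}-\|\alpha_a\|^2/M.$$
In the first, consider the point $x\in\mathcal X$ with $(x-z_a)_l=\zeta_J^{a,l}$ for every $l$. For $b\ne a$,
$$A_a(x)-A_b(x)\ge\frac{\|\alpha_a-\alpha_b\|^2}{2M}-\frac R4\ge\frac{3\tau}4.$$
Every $\ell$-term is at most $\tau/4$ on $\mathcal X$, and those with label $a$ are nonpositive at $x$ by fact 1. Hence $P(x)=A_a(x)$, and (6) gives
$$\min F_{-a}\le NnR^2/2-\|\alpha_a\|^2/M.$$

The two values of $\min F_{-a}$ differ by at least
$$\frac{\tau^2\,256^{-J}}{2Nn}\ge\frac{\tau^2\varepsilon^{1/4}}{2Nn}>19\sqrt\varepsilon$$
when $C$ is large. The two values of $\min F$ differ by at most $\varepsilon$, since the common outcome was queried and satisfies (E) in both profiles. This contradicts (5). □

## 5. Illustrative example

We illustrate Lemma 3 with the walls of Theorem 2(a). The figures are in rescaled units, with the tolerance and terms of order $1/N$ neglected.

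| | Open wall | $a$-closed wall |
|---|---|---|
| Social optimum | $0$ | $0$ |
| Outcome if the holder of $a$ quits | $0.25e_a$ | $0.15e_a$ |
| Largest charge he accepts | $0.25$ | $0.15$ |
| Charge as holder minus charge when idle, forced by (IC) | $0.21875$ | $0.13875$ |

An authority that has not looked in direction $e_a$ cannot tell the columns apart, so it can charge the holder at most $0.15$. If the wall is open, truthfulness then forces it to pay him at least $0.06875$ when he is idle.

One such subsidy would be affordable. However, any idle agent could have been the holder of the vacant label. The subsidy is therefore owed to a constant fraction of the network.

## 6. Future Work and Conclusion

Several questions remain open. We have not determined the optimal number of runs when $n=o(\log N)$ and $\varepsilon$ is moderate. A logarithmic gap remains in the query bound for intermediate dimensions. The query lower bounds use nonsmooth costs, and they count evaluations rather than transmitted bits. The tilted rule has been analysed only for agents who use one evaluation function in all sequences.

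In conclusion, the $N+1$ sequences of DeVCG can be reduced by at most a constant factor under (2). This remains true for mechanisms that randomise, depart from VCG prices and redistribute revenue. For deterministic subsidy-free mechanisms at high accuracy, no sequence can be removed.
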